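\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}

\title{Uniform finite-$n$ bounds and exact orders of convergence for the roots of a three-term recurrence and the spectra of periodic chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $p_{n+1}=Q_kp_n+\gamma p_{n-1}$, where $Q_k$ is a complex polynomial of degree $k\ge1$, $\gamma\neq0$ is a constant, $p_0=1$ and $\deg p_1\le k$. The roots of $p_n$ are known to accumulate on a union of arcs $C$ and at no more than $2k$ other points. We prove a form of this statement that holds for every $n\ge3$, with absolute constants. If the roots $z_1,z_2,\dots$ are listed by decreasing value of the Green function $g$ of the complement of $C$, then $g(z_j)\le(\log(nk/j)+7)/(n-1)$ for all $j>2k$. For every $n$, $k$ and $j$ this is best possible up to the value of the constant $7$, and no bound holds for $j\le2k$. For each fixed recurrence we also find the exact order of the Hausdorff distance between the roots and their limiting set. The results apply to complex tridiagonal $k$-Toeplitz matrices of order $nk$ with non-zero off-diagonal entries.
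\end{abstract}

\noindent{\small\textit{\textbf{Keywords}}. three-term recurrences; limiting roots; non-asymptotic bounds; Green function; $k$-Toeplitz matrices.}

\bigskip

This paper concerns the roots of the polynomials generated by
\begin{equation}\label{rec}
p_{n+1}(z)=Q_k(z)p_n(z)+\gamma p_{n-1}(z),\qquad p_0=1,\quad \deg p_1\le k,
\end{equation}
where $Q_k$ has degree $k\ge1$ and $\gamma\in\mathbb C\setminus\{0\}$. Put $p=p_1-Q_k$. Hariprasad and Venkatapathi \cite[Theorem 1]{HV} showed that the limiting roots lie in $C\cup P$, where
\[
C=\{z:Q_k(z)\in 2i\sqrt\gamma\,[-1,1]\},\qquad P=\{z:p(z)p_1(z)=\gamma\}.
\]
Their convergence estimates involve $\zeta=p(z)/\sqrt\gamma$. They are of order $1/\sqrt n$ when $|\zeta|=1$, and otherwise of order $1/n$ with a constant that blows up as $|\zeta|\to1$. The exact limiting set follows from the theorem of Beraha, Kahane and Weiss \cite{BKW}; see also Sokal \cite{Sokal} and Tran \cite{Tran}. Its counterpart for block Toeplitz matrices is due to Widom \cite{Widom}. That theory was recently extended in \cite{KS1,KS2} and made explicit for complex tridiagonal $k$-Toeplitz matrices in \cite{BH}. For scalar banded Toeplitz matrices there are also expansions of the eigenvalues near simple points of the limiting set \cite{BG}. All these results describe one fixed recurrence as $n\to\infty$. They do not say how large $n$ must be. This is a real issue: in weakly coupled multiband chains, the length at which the limit becomes visible can grow without bound as the coupling vanishes \cite{YXL}.

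We show that \eqref{rec} has no such delay when the distance from $C$ is measured by the Green function $g$. For every $n\ge3$, all but $2k$ roots satisfy $g\le(\log n+5)/(n-1)$, and the roots above this level are paired with points of $P$ with an exponentially small error. More generally, the $j$-th farthest root satisfies $g\le(\log(nk/j)+7)/(n-1)$ for $j>2k$ (Theorem \ref{main}). The constants do not depend on $k$, $Q_k$, $\gamma$ or $p_1$, and the second bound is attained for all $n,k,j$ up to its additive constant (Theorem \ref{sharp}). We know of no earlier bound that is uniform in the coefficients. For a fixed recurrence we then determine the order of the Euclidean Hausdorff distance, with no genericity assumption (Theorem \ref{rate}). The second part of the paper applies these results to chains.

Some of the ideas have precedents. A zero or singularity of an amplitude is known to displace roots by $\log n/n$ for orthogonal polynomials on the unit circle \cite{Simon,MMS}, and the local analysis in Theorem \ref{rate} is of the same kind. Counting eigenvalues of complex Jacobi operators through the zeros of analytic functions is standard \cite{HK}. The projection argument in Lemma \ref{osc} goes back to P\'olya. The uniformity comes from applying that argument at the zeros of $p_1$, where the polynomial $1-pp_1/\gamma$ equals $1$ whatever the coefficients are.

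\section{Location of the roots for finite $n$ and their convergence to the limiting set}

Fix $\beta$ with $\beta^2=-\gamma$, and put
\[
Q=Q_k/\beta,\qquad a=p_1/\beta,\qquad b=-p/\beta,\qquad W=1-ab=1-pp_1/\gamma .
\]
Dividing $p_n$ by $\beta^n$ does not move its roots, and we keep the name $p_n$ for the quotient. Then $p_{n+1}=Qp_n-p_{n-1}$, with $p_0=1$, $p_1=a$ and $Q=a+b$. Moreover $C=Q^{-1}([-2,2])$, and $P$ is the zero set of $W$. Write
\[
Q=t+t^{-1}=2\cosh\phi,\quad |t|\ge1,\qquad g=\frac1k\log|t|=\frac1k|\Re\phi| .
\]
The function $t$ is holomorphic off $C$. The function $g$ is continuous and vanishes exactly on $C$; it is the Green function of $\mathbb C\setminus C$ with pole at infinity. Solving the recurrence gives
\begin{equation}\label{binet}
(t-t^{-1})\,p_n=(a-t^{-1})t^n-(a-t)t^{-n},\qquad (a-t)(a-t^{-1})=(b-t)(b-t^{-1})=W .
\end{equation}
We call the zeros of $a-t^{-1}$ in $\mathbb C\setminus C$ the \emph{outliers}, and denote their set by $P^*$. They are the zeros of $W$ at which $|a|<1$, with the same multiplicities, so there are at most $2k$ of them. Roots and outliers are always counted with multiplicity.

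Let $U=\sinh n\phi/\sinh\phi$, which is a Chebyshev polynomial in $Q$. We have $p_{\pm n}=\cosh n\phi\pm\frac12(a-b)U$, where $p_{-n}$ is the polynomial obtained by running the recurrence backwards. Since $Q^2-4-(a-b)^2=-4W$, it follows that
\begin{equation}\label{F}
F:=p_n\,p_{-n}=1-WU^2 .
\end{equation}

Throughout, $n\ge3$ and $m=n-1$. If $ab\equiv0$, then $p_n$ is, up to sign, a Chebyshev polynomial in $Q$. All its roots then lie on $C$, there are no outliers, and Theorem \ref{main} below is trivial. So assume $ab\not\equiv0$. Then $W$ is not constant, because $a+b$ is not. Define
\[
E(x)=\{z:|W(z)|<x^{2k}\},\qquad \rho(z)=\dist\big(z,\{ab=0\}\big).
\]
Each component of $E(x)$ is bounded and simply connected, and $|W|=x^{2k}$ on its boundary. The following lemma controls these components independently of the data.

\begin{lemma}\label{osc}
Let $0<x\le1/12$ and let $V$ be a component of $E(x)$. One can choose a value of $\phi$ at each point of $\overline V$, not necessarily continuously, so that for all $z,z'\in\overline V$
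\[
|z-z'|\le6x\rho(z'),\qquad |\phi(z)-\phi(z')|\le9kx .
\]
In particular $|g(z)-g(z')|\le9x$.
\end{lemma}

\begin{proof}
Let $\alpha$ be a zero of $ab$. As $W(\alpha)=1$, the polynomial $f(y)=y^{2k}W(\alpha+1/y)$ is monic of degree $2k$. The set $\mathcal K=\{1/(z-\alpha):z\in\overline V\}$ is compact and connected. Let $d$ be its diameter and let $Y=\max_{\mathcal K}|y|$. Then $|f|\le(xY)^{2k}$ on $\mathcal K$.

Project $\mathcal K$ and the zeros of $f$ orthogonally onto a line through two points of $\mathcal K$ at distance $d$. Projection does not increase distances, and the image of $\mathcal K$ is a segment of length $d$. By Chebyshev's theorem, a monic polynomial of degree $2k$ reaches modulus at least $(d/4)^{2k}$ on such a segment. Hence $d\le4xY$, and so $|y|\ge(1-4x)Y\ge\frac23Y$ on the convex hull of $\mathcal K$.

If $y,y'\in\mathcal K$ correspond to $z,z'$, we get
\[
|z-z'|=\frac{|y-y'|}{|y||y'|}\le6x|z'-\alpha| ,
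\]
which is the first claim. Also, a branch of $\log y$ on the convex hull satisfies $|\log y-\log y'|\le6x$. Summing over the at most $k$ zeros of $a$, we obtain a branch of $\log a$ on $\overline V$ whose values differ by at most $6kx$.

Now fix $z\in\overline V$ and put $\eta=|W(z)|^{1/2}\le x$. Since $ab=1-W$, one of the numbers $a(z),b(z)$, say $c$, has $|c|^2\ge1-\eta^2$. By \eqref{binet}, one of $t/c$ and $t^{-1}/c$ is within $\eta/\sqrt{1-\eta^2}$ of $1$. It therefore equals $e^\theta$ with $|\theta|\le1.1\eta$. Take $\phi=\log a+\theta$ if $c=a$, and $\phi=\log a-\theta-\log(1-W)$ if $c=b$. In both cases $e^\phi\in\{t,t^{-1}\}$ and $|\phi-\log a|\le1.2\eta$. Thus the values of $\phi$ differ by at most $6kx+2.4x\le9kx$.
\end{proof}

The second lemma confines the roots to these sets.

\begin{lemma}\label{dom}
If $mg(z)\ge1$ and $|W(z)|^{1/(2k)}\ge e^{1-mg(z)}$, then $|a-t|<|t|^{2n}|a-t^{-1}|$ at $z$. In particular $p_n(z)\ne0$.
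\end{lemma}

\begin{proof}
Suppose that $|a-t^{-1}|\le|t|^{-2n}|a-t|$. Since $|t|^{-2n}\le e^{-2}$, we have
\[
2|t|\ge|t-t^{-1}|\ge(1-e^{-2})|a-t| ,
\]
and so $|a-t|<e|t|$. Then $|W|\le|t|^{-2n}|a-t|^2<e^2|t|^{-2m}\le e^{2k(1-mg)}$, contrary to the assumption. The last statement follows from \eqref{binet}.
\end{proof}

\subsection*{Pairing of the distant roots with the outliers}

Put
\[
\epsilon_n=\frac{\log n+5}{n-1},\qquad x_0=\frac1{9m} .
\]
By Lemma \ref{osc}, $g$ varies by at most $1/m$ on the closure of each component of $E(x_0)$. Every outlier lies in $E(x_0)$. By Lemma \ref{dom} so does every root with $g\ge\epsilon_n$, because $e^{1-m\epsilon_n}=e^{-4}/n<x_0$.

Let $V$ be a component of $E(x_0)$ that contains a point with $g\ge\epsilon_n$, and set $x=\exp(1-m\min_{\overline V}g)$. On $\overline V$ we have $mg\ge\log n+4$, so $x<x_0$. By Lemma \ref{dom}, all roots in $V$ lie in $E(x)$, as do all outliers.

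Let $V'\subset V$ be a component of $E(x)$. Then $t$ is holomorphic near $\overline{V'}$, and the hypotheses of Lemma \ref{dom} hold on $\partial V'$. By \eqref{binet} and Rouch\'e's theorem, $V'$ contains equally many roots and outliers. Pair them in any way. For such a pair $(z,w)$ we have $x\le e^{2-mg(w)}$ and $|z-w|\le6x\rho(w)$, whence
\begin{equation}\label{pair}
|g(z)-g(w)|\le\frac1{n-1},\qquad |z-w|\le45\,\rho(w)\,e^{-(n-1)g(w)} .
\end{equation}
Doing this for every such $V$ pairs off all the roots and all the outliers with $g\ge\epsilon_n$. In particular, at most $2k$ roots have $g\ge\epsilon_n$.

\subsection*{Counting the remaining roots}

Let $0<x\le1/12$. Let $V$ be a component of $E(x)$ containing $d_V$ zeros of $W$, and let $N_V$ be the number of zeros of $F$ in $V\cap E(x/e)$. We claim that
\begin{equation}\label{count}
N_V\le d_V\left(\tfrac32+36nx\right).
\end{equation}
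Let $\Phi$ be the convex hull of the values of $\phi$ chosen in Lemma \ref{osc}. Its diameter is at most $9kx$. There are three cases.

\begin{enumerate}
\item \emph{$\Phi$ meets the strip $|\Re\phi|<1/n$.} Then $|U|\le ne^{n|\Re\phi|}\le ne^{1+9nkx}$ on $\overline V$. Also $nx^k\le e^{nkx}$. Hence $|WU^2|\le e^{2+20nkx}$ on $\overline V$.

\item \emph{$\Phi$ misses the strip, and $|WU^2|>1$ on all of $\partial V$.} Then $U$ has no zero in $\overline V$. By \eqref{F} and Rouch\'e's theorem, $F$ has exactly $d_V$ zeros in $V$, and \eqref{count} holds.

\item \emph{$\Phi$ misses the strip, and $|WU^2|\le1$ at some point of $\partial V$.} From $|\coth w|\le1+1/|\Re w|$ we get
\[
\Big|\frac{d}{d\phi}\log U\Big|=|n\coth n\phi-\coth\phi|\le4n\qquad\text{on }\Phi .
\]
So $\log|U|$ varies by at most $36nkx$ on $\overline V$. As $|W|$ is constant on $\partial V$, we have $|WU^2|\le e^{72nkx}$ on $\partial V$.
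\end{enumerate}

In cases 1 and 3, $\log|F|\le3+72nkx$ on $\partial V$. By \eqref{F}, $F(w)=1$ at every zero $w$ of $W$. Let $\Gamma$ be the Green function of $V$. For each such $w\in V$, Jensen's inequality gives
\[
\sum_{z\in V,\ F(z)=0}\Gamma(z,w)\le3+72nkx .
\]
Now sum over the $d_V$ zeros $w$. We have $\sum_w\Gamma(z,w)=\log(x^{2k}/|W(z)|)$, and this exceeds $2k$ on $E(x/e)$. Therefore $2kN_V\le d_V(3+72nkx)$, which proves \eqref{count}.

List the roots of $p_n$ so that $g(z_1)\ge g(z_2)\ge\cdots$. Let $2k<j\le\deg p_n$, and note that $\deg p_n\le nk$. Put $x=e^{2-mg(z_j)}$. We show that
\begin{equation}\label{tail}
mg(z_j)\le\log(nk/j)+7 .
\end{equation}
If $x>1/12$, then $mg(z_j)<2+\log12<7$, and \eqref{tail} holds. Suppose $x\le1/12$. By Lemma \ref{dom}, the roots $z_1,\dots,z_j$ lie in $E(x/e)$, and by \eqref{F} they are zeros of $F$. Since $\sum_Vd_V\le2k$, summing \eqref{count} gives $j\le3k+72nkx$. Because $j>2k$, the pairing shows that $g(z_j)<\epsilon_n$, that is, $nx>e^{-3}$. Hence
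\[
j\le(3e^3+72)\,nkx\le e^5nkx=e^{7-mg(z_j)}nk ,
\]
which is \eqref{tail}. We have proved the following.

\begin{theorem}\label{main}
Let $p_n$ be given by \eqref{rec}, with any $k\ge1$, any $Q_k$ of degree $k$, any $p_1$ of degree at most $k$ and any $\gamma\ne0$. Let $n\ge3$, and list the roots of $p_n$ by decreasing value of $g$.
\begin{enumerate}
\item[(a)] For $2k<j\le\deg p_n$,
\[
g(z_j)\le\frac{\log(nk/j)+7}{n-1} .
\]
\item[(b)] There is a one-to-one pairing of some of the roots $z$ with some of the outliers $w$ that satisfies \eqref{pair}, and that includes every root and every outlier with $g\ge(\log n+5)/(n-1)$.
\end{enumerate}
\end{theorem}

Letting $n\to\infty$ in (b) recovers the inclusion of the limiting set in $C\cup P$ from \cite{HV}. The case $|\zeta|=1$ needs no separate treatment, and $k$ and the coefficients may vary with $n$ in any way.

\begin{corollary}\label{sum}
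Under the hypotheses of Theorem \ref{main}, for every $\epsilon>0$ the number of roots with $g\ge\epsilon$ is at most $\max\{2k,\ nk\,e^{7-(n-1)\epsilon}\}$. Moreover
\[
\sum_{j>2k}g(z_j)\le12k .
\]
\end{corollary}

The first bound restates (a). The second follows from $\sum_{j\le nk}\log(nk/j)\le nk$ and $8n/(n-1)\le12$. So, apart from $2k$ roots, the average of $g$ is $O(1/n)$ with an absolute constant.

These bounds convert into Euclidean ones by monotonicity of the Green function. If $C$ lies in a disc of radius $R$, then $z$ lies in the concentric disc of radius $Re^{g(z)}$. If $C$ lies in a segment of length $2R$, then $z$ is within $R\sinh g(z)$ of that segment.

\subsection{Sharpness of the finite-$n$ bound}

Both the threshold $2k$ and the profile $\log(nk/j)$ in Theorem \ref{main} are optimal.

\begin{theorem}\label{sharp}
For $n\ge3$, $k\ge1$ and $1\le j\le nk$, let $G(n,k,j)$ be the supremum of $g(z_j)$ over all recurrences \eqref{rec} for which $p_n$ has at least $j$ roots. Then $G(n,k,j)=\infty$ for $j\le2k$. There is an absolute constant $K$ such that, for $j>2k$,
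\[
\log(nk/j)-K\le(n-1)\,G(n,k,j)\le\log(nk/j)+7 .
\]
\end{theorem}

The examples have $W=z^{2k}$. They are analyzed in the appendix.

\subsection{Exact order of convergence for a fixed recurrence}

For fixed data, the Euclidean rate depends on two local quantities. Let $z_0\in C$, and let $Q(z)-Q(z_0)=q(z-z_0)^\nu+\cdots$ with $q\neq0$. Define
\[
(\mu,c)=
\begin{cases}
\big(\nu,\ |q|/\sqrt{4-Q(z_0)^2}\,\big) & \text{if } Q(z_0)\ne\pm2,\\[2pt]
\big(\nu/2,\ |q|^{1/2}\big) & \text{if } Q(z_0)=\pm2,
\end{cases}
\]
so that $|\phi(z)-\phi(z_0)|\sim c|z-z_0|^\mu$. Let $s\geq 0$ be the order of the zero of the rational function $W/(Q^2-4)$ at $z_0$, with $s=0$ if it has no zero there. Call $z_0$ \emph{resonant} if $s>0$. At all but finitely many points of $C$ we have $\mu=1$ and $s=0$. Put $M=\max_C\mu$, so that $1\le M\le k$.

\begin{theorem}\label{rate}
Fix a recurrence \eqref{rec}, and let $d_n$ be the Hausdorff distance between the set of roots of $p_n$ and $C\cup P^*$. As $n\to\infty$, the following hold.
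\begin{enumerate}
\item[(a)] If no point with $\mu=M$ is resonant, then $n^{1/M}d_n$ stays between two positive constants.
\item[(b)] Otherwise
\[
d_n\sim\Big(\kappa\,\frac{\log n}{n}\Big)^{1/M},\qquad \kappa=\max\frac{s}{2Mc},
\]
where the maximum is over the resonant points with $\mu=M$.
\end{enumerate}
\end{theorem}

The proof is in the appendix. Thus a slower power of $n$ comes only from critical points of $Q_k$ on $C$. The initial polynomial can change the order only by the factor $(\log n)^{1/M}$.

\section{Spectra of periodic chains}

\subsection{General tridiagonal $k$-Toeplitz matrices}

Let $k\ge2$, and let $T$ be a complex tridiagonal matrix of order $nk$ with $k$-periodic entries. Denote its diagonal entries by $\delta_i$, and put $u_i=T_{i,i+1}T_{i+1,i}$. Assume that $u_1\cdots u_k\ne0$. Then $\det(zI-T)$ is the upper left entry of the $n$-th power of
\[
\begin{bmatrix}z-\delta_1&-u_1\\1&0\end{bmatrix}\cdots\begin{bmatrix}z-\delta_k&-u_k\\1&0\end{bmatrix}.
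\]
By the Cayley--Hamilton theorem it satisfies \eqref{rec}, where $Q_k$ is the trace of this product and $\gamma=-u_1\cdots u_k$; see \cite[Proposition 1]{HV}. The lower right entry of the product is $-p$ and has degree $k-2$. So there are at most $2k-2$ outliers, in agreement with \cite{BH}. Theorem \ref{main} and Corollary \ref{sum} give the following.

\begin{corollary}
Let $T$ be as above, with $n\ge3$. At most $2k-2$ eigenvalues of $T$ have $g\ge(\log n+5)/(n-1)$, and each of these is paired with an outlier as in \eqref{pair}. For every $\epsilon>0$, the proportion of eigenvalues with $g\ge\epsilon$ is at most $\max\{2/n,\ e^{7-(n-1)\epsilon}\}$.
\end{corollary}

Only the number of repetitions of the unit cell enters this proportion. The period, the size of the entries and the non-normality of $T$ play no part in the bound.

\subsection{The chains $S_2$ and $S_3$}

The two simplest chains studied in \cite{HV} are both resonant. We take their diagonal entries to be zero.

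For $S_2$ we have $(u_1,u_2)=(1,-1)$, so $Q_2=z^2$, $\gamma=1$, $p_1=z^2-1$ and $W=z^2$. The set $C$ is a cross centred at the origin, and there are no outliers. At the origin $\mu=M=2$, $s=2$ and $c=1/2$. Theorem \ref{rate} gives
\[
d_n\sim\sqrt{\frac{\log n}{n}} .
\]

For $S_3$ we have $(u_1,u_2,u_3)=(1,-1,1)$, so $Q_3=z^3-z$, $\gamma=1$, $p_1=z^3$ and $W=1-z^4$. No critical point of $Q_3$ lies on $C$, so $M=1$. The zeros $\pm i$ of $W$ are end points of $C$ and are not resonant. The zeros $\pm1$ are resonant, with $s=c=1$. Hence
\[
d_n\sim\frac{\log n}{2n} .
\]

\section{Summary}

For the recurrence \eqref{rec}, the inclusion of the limiting roots in $C\cup P$ has been strengthened to an inequality for each root, valid for every $n\ge3$ and with absolute constants. In terms of the Green function, the worst position of the $j$-th root is $(\log(nk/j)+O(1))/(n-1)$ for $j>2k$, and the distant roots are tied to the outliers with an explicit exponential error. For a fixed recurrence the Hausdorff distance has order $n^{-1/M}$ or $(\log n/n)^{1/M}$, with an explicit leading constant in the second case. The uniform bounds rely on $\gamma$ and $p_0$ being constants, and we make no claim for recurrences of higher order.

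\section*{Appendix}

\subsection*{Proof of Theorem \ref{sharp}}

The upper bound is Theorem \ref{main}(a). For the lower bounds let $\omega=e^{i\pi/k}$ and $f(z)=\prod_{h=0}^{k-1}(1-\omega^hz)$, so that $f(z)f(-z)=1-z^{2k}$. For $\Re\psi>0$ take $\gamma=-1$ and
\[
a=e^{-\psi}f(z),\qquad b=e^{\psi}f(-z),\qquad Q=a+b .
\]
The leading coefficients of $a$ and $b$ have different moduli, so $\deg Q=k$, and $p_n$ has $nk$ roots. Here $W=z^{2k}$, and the origin is an outlier of multiplicity $2k$ with $g(0)=\Re\psi/k$. Letting $\Re\psi\to\infty$ in Theorem \ref{main}(b) shows that $G(n,k,j)=\infty$ for $j\le2k$.

Now let $j>2k$. The function $v(z)=-k^{-1}\log f(z)$ satisfies $|v(z)|\le-\log(1-|z|)$ in the unit disc, and
\[
|v'(0)|=\frac{1}{k\sin(\pi/2k)}\in[2/\pi,1] .
\]
Hence $v$ has a holomorphic inverse $Z$ on a disc of absolute radius about $0$. On that disc, $Z(v)/v$ has a holomorphic logarithm bounded by an absolute constant.

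We use absolute constants $A\ge1$, $B\ge4\pi A$ and $r_0$, chosen in this order, with $r_0$ sufficiently small. Put
\[
r=\frac{Bj}{nk},\qquad L=\log(1/r).
\]
If $r>r_0$, then $\log(nk/j)<\log(B/r_0)$, and the lower bound is trivial for $K\ge\log(B/r_0)$. So assume $r\le r_0$. Since $j>2k$ and $m\ge n/2$, we have $mr\ge B$ and $mkr\ge Bj/2$.

Call an integer $\ell$ \emph{good} if $\cos(2\pi\ell/m)\le1/2$. At least half of the residues modulo $m$ are good. By averaging, some block $\ell_0\le\ell<\ell_0+2j$ contains $j$ good integers. Set
\[
\phi_\ell=\frac{kL+\pi i\ell}{m},\qquad \psi=\phi_{\ell_0}-ikr .
\]
For $\ell$ in the block, $\phi_\ell$ lies on the segment $\psi+ik[r,2r]$. Let $\Omega$ be the closed neighbourhood of this segment of radius $Ak/m$. On $\Omega$ we have $m\Re\phi\ge k(L-A)$, so $|e^{-2m\phi}|\le e^{2A}r^2$. For $\phi\in\Omega$ define
\[
\lambda(\phi)=\frac1k\Big(\phi-\psi+\log(1-e^{-2n\phi})-\log(1-e^{-2m\phi})\Big),\qquad z(\phi)=Z(\lambda(\phi)).
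\]
For small $r_0$, the point $\lambda(\phi)$ is within $A/m+4e^{2A}r^2\le r/2$ of the segment $i[r,2r]$. So $z(\phi)$ is defined. It has a holomorphic logarithm on $\Omega$ for which $|\log z(\phi)+L|$ is bounded by an absolute constant independent of $A$ and $B$. By construction
\begin{equation}\label{aval}
a(z(\phi))=\frac{\sinh m\phi}{\sinh n\phi}.
\end{equation}

For a good $\ell$ in the block, consider the equation
\begin{equation}\label{fix}
m(\phi-\phi_\ell)+k\big(\log z(\phi)+L\big)+\log(1-e^{-2n\phi})-\log(1-e^{-2\phi})=0
\end{equation}
on the disc $|\phi-\phi_\ell|\le Ak/m$. We may assume $L\ge2A$, so the radius is at most $\frac12\Re\phi_\ell$. The function $\Re(1-e^{-2\phi})$ is positive and harmonic in the right half-plane, and it is at least $1/2$ at $\phi_\ell$. By Harnack's inequality it is at least $1/6$ on the disc. Thus the last three terms of \eqref{fix} have total modulus at most $A_0k$, where $A_0$ is absolute and independent of $A$ and $B$. Choose $A=A_0+1$. By Rouch\'e's theorem, \eqref{fix} has a solution $\phi$ in the disc.

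Let $z=z(\phi)$ for this solution. Exponentiating \eqref{fix} gives $z^k=(-1)^\ell\sinh\phi/\sinh n\phi$. From \eqref{aval},
\[
a-e^{\pm\phi}=-e^{\pm n\phi}\,\frac{\sinh\phi}{\sinh n\phi}.
\]
Multiplying these two identities gives $a^2-2a\cosh\phi+1=z^{2k}=W=a^2-Qa+1$. As $a\ne0$, we get $Q(z)=2\cosh\phi$. The same two identities and \eqref{binet} now show that $p_n(z)=0$. Moreover
\[
g(z)=\Re\phi/k\ge(L-A)/m .
\]

It remains to see that these $j$ roots are distinct. Different $\ell$ give different solutions $\phi$, since \eqref{fix} says that one fixed function on $\Omega$ takes the value $\pi i\ell$. Suppose $z(\phi)=z(\phi')$ for two of the solutions. Then $\cosh\phi=\cosh\phi'$, and both real parts are positive, so $\phi-\phi'\in2\pi i\mathbb Z$. Also $\lambda(\phi)=\lambda(\phi')$, and the logarithmic terms in $\lambda$ are $2\pi i$-periodic, so $\phi=\phi'$. Hence $mg(z_j)\ge\log(nk/j)-\log B-A$. \qed

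\subsection*{Proof of Theorem \ref{rate}}

Fix $z_0\in C$ and write $Q(z_0)=2\cosh\phi_0$, with $\phi_0$ purely imaginary. Near $z_0$ there is a conformal coordinate $\xi$ with $|\xi|\sim c^{1/\mu}|z-z_0|$ and
\[
\phi=\phi_0+y,\qquad y=\xi^\mu .
\]
We work on the Riemann surface of $\log\xi$, in a small region $0<|y|<\delta<1$. There $C$ is given by $\Re y=0$. By \eqref{binet}, $p_n=A_+e^{n\phi}+A_-e^{-n\phi}$, where
\[
A_\pm=\frac12\pm\frac{a-b}{4\sinh\phi},\qquad A_++A_-=1,\qquad A_+A_-=-\frac{W}{Q^2-4}.
\]
The functions $A_\pm$ are meromorphic in $\xi^{1/2}$, so they have finite or infinite limits at $z_0$.

If $s=0$, the last two identities show that $A_-/A_+$ has a finite non-zero limit. If $s>0$, one of $A_\pm$ tends to $0$ and the other to $1$. In that case $\mu$ is an integer, since otherwise a circuit about $z_0$ would exchange them. After replacing $\phi$ by $-\phi$ if necessary, we may assume $A_+\to0$. Then $p_n(z_0)=e^{-n\phi_0}\neq0$.

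In both cases $-A_-/A_+=\xi^{-s}e^{h}$, where $h$ is holomorphic, is bounded by some constant $H$, and has a limit $h_0$ at $z_0$. Put $\sigma=s/\mu$ and $\eta_n=\sigma\log n/(2n)$. The roots near $z_0$, other than $z_0$ itself, are the solutions of
\begin{equation}\label{loc}
2ny+\sigma\log y+2n\phi_0-h\in2\pi i\mathbb Z .
\end{equation}
If $\mu\ge1$, a horizontal segment of length $u$ in the $y$-plane that starts on $\Re y=0$ has $\xi$-length at most $\int_0^u\mu^{-1}x^{1/\mu-1}dx=u^{1/\mu}$. If $\mu=1/2$, its $\xi$-length is $O(u)$. Set
\[
r_n=\eta_n^{1/\mu}+O\big(n^{-1/\max(\mu,1)}\big).
\]

\emph{Every root is close to $C$.} The real part of \eqref{loc} gives $2n\Re y=\sigma\log(1/|y|)+O(1)$. If $s>0$, a root with $|y|\le\eta_n$ therefore has $2n|y|\ge\sigma\log(1/\eta_n)-O(1)$. So every root satisfies
\begin{equation}\label{hole}
|y|\ge(1-o(1))\,\eta_n ,
\end{equation}
and in particular $|y|\ge1/n$ for large $n$. Whether or not $s>0$, we conclude that $|\Re y|\le\eta_n+O(1/n)$. Moving horizontally to $\Re y=0$, we find a point of $C$ within $\xi$-distance $r_n$ of the root.

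\emph{Every point of $C$ is close to a root.} Let $y_0$ be purely imaginary with $|y_0|<\delta/2$, and put $D=H+\sigma+\pi$. We first choose a nearby point $y_1$.
\begin{itemize}
\item If $s=0$, obtain $y_1$ by moving $y_0$ outwards along its ray by $2D/n$.
\item If $s>0$, take $y_1=y_0+u$, where $0<u\le\eta_n$ and $2nu=\sigma\log(1/|y_1|)$. Such a $u$ exists for large $n$, by the intermediate value theorem. Since $2n|y_1|\ge\sigma\log(1/|y_1|)$, we have $n|y_1|\to\infty$ uniformly in $y_0$.
\end{itemize}
In both cases, for large $n$, we have $|y_1|\ge2D/n$, and the number $2ny_1+\sigma\log y_1+2n\phi_0$ is purely imaginary. Choose the nearest point of $2\pi i\mathbb Z$ to this number as the right side of \eqref{loc}. On the disc $|y-y_1|\le D/n$ the equation then reads $2n(y-y_1)=\Theta(y)$, with $\Theta$ holomorphic and $|\Theta|\le D$. Rouch\'e's theorem gives a root in this disc. Since $|y|\ge D/n$ on the disc, this root is within $\xi$-distance $r_n$ of the given point.

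\emph{The upper bounds.} Given $\theta>0$, shrink the neighbourhood of each $z_0\in C$ so that distances in $z$ are at most $(1+\theta)c^{-1/\mu}$ times distances in $\xi$. Cover $C$ by finitely many of the regions $|y|<\delta/2$, each including its centre. Outside their union, $g$ is bounded below by a positive constant. By Theorem \ref{main}(b), the roots outside the union are exponentially close to outliers, and each outlier is exponentially close to a root. Among the finitely many regions:
\begin{itemize}
\item a non-resonant centre contributes $O(n^{-1/M})$;
\item a resonant centre with $\mu<M$ contributes $o(n^{-1/M})$;
\item a resonant centre with $\mu=M$ contributes at most $(1+\theta+o(1))\big(s\log n/(2Mcn)\big)^{1/M}$.
\end{itemize}
As $\theta$ is arbitrary, this proves the upper bounds in (a) and (b).

\emph{The lower bounds.} In case (b), let $z_0$ attain $\kappa$. It is not a root, and by \eqref{hole} its distance from the roots is at least $(1-o(1))(\kappa\log n/n)^{1/M}$.

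In case (a), take $z_0$ with $\mu=M$, so that $\sigma=0$. Choose $y_0=i\tau$ with $1\le n\tau\le1+\pi$ such that $\Im(2ny_0+2n\phi_0-h_0)$ is an odd multiple of $\pi$. On the disc $|y-y_0|\le1/(2n)$, the imaginary part of the left side of \eqref{loc} stays within $1+o(1)$ of that multiple. So this disc contains no root for large $n$. Its image in the $z$-plane contains a disc centred at a point of $C$, with radius at least a positive constant times $n^{-1/M}$. \qed

\end{document}
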